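# SUBDIFFERENTIAL CALCULI AND MORAVA K-THEORIES: THE PIECEWISE AFFINE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which subdifferentials share the calculus of the approximate subdifferential. By a *calculus* we mean a local subdifferential with closed graph that lies between the approximate subdifferential and Clarke's, takes separable sums to products, and obeys Ioffe's chain rule for nonsmooth inner maps.

We find all calculi on real-valued piecewise affine functions. Besides the approximate subdifferential, there is one for the Euler characteristic, one for the Euler characteristic modulo each prime, and one for each Morava K-theory (rational and mod $p$ homology included). Those of the last kind extend to calculi on all locally Lipschitz functions of finitely many variables.

**Introduction.** The approximate subdifferential $\partial_a$ originates in the work of Mordukhovich [13]. Ioffe [7] showed that it is the smallest subdifferential with a few natural properties and that, although nonconvex, it obeys strong rules of calculation. For Lipschitz data the most remarkable of them is the chain rule [7, Corollary 5.3]

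$$\partial_a(g\circ F)(x)\subset\bigcup_{y^*\in\partial_a g(F(x))}\partial_a(y^*\circ F)(x). \tag{0.1}$$

Neither $g$ nor $F$ need be smooth, and no convex hull is taken. Ioffe left it undecided whether Clarke's generalized gradient $\partial_c$ [3] obeys this rule. We ask a wider question: *which subdifferentials obey it, together with the usual formula for separable sums?*

We answer the question for piecewise affine functions, under the mild normalizations of Definition 1. A vector $x^*$ is a Dini subgradient of $f$ when the cone of descent directions of $f-x^*$ is empty, and $\partial_a$ is the upper limit of such subgradients. Every other solution is obtained by replacing "empty" with "topologically nontrivial". Nontriviality must be measured either by an Euler characteristic or by a Morava K-theory, and each of these choices works. No invariance under homeomorphisms or homotopies is assumed: it is forced by the rules.

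Two earlier lines of work are closest to ours. Ioffe [8] (see also [9]) characterized the approximate $G$-subdifferential by four properties, among them a fuzzy inequality called tightness, which we do not impose. Vichery [19] used the microsupport of Kashiwara and Schapira [11] to define a homological subdifferential. He proved, among other things, that it lies between $\partial_a$ and $\partial_c$, is odd, and satisfies the sum rule. It is the prototype of the members of our list that come from ordinary homology. Microsupports with coefficients in spectra are studied in [10], and the index behind our Euler calculi goes back to Banchoff [2]. Our main contribution is the converse, that the rules admit these constructions and no others.

The paper is arranged as follows.

§1. The definitions and the main results.

§2. Reduction to simplicial complexes. (Whether a point is critical depends only on an abstract complex with signs at its vertices.)

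§3. Uniqueness of the approximate subdifferential. (On piecewise affine functions it is recognized by its value on $-|t|$.)

§4. The gluing rule.

§5. The classification. (These two sections are the core of the paper. We extract a Mayer–Vietoris principle from the chain rule, after which theorems of Hopkins–Smith and Thomason apply.)

§6. Existence: Euler characteristics.

§7. Existence: Morava K-theories. (Here the functions are arbitrary locally Lipschitz ones. No sheaf theory is used.)

§8. Maximality and symmetry properties. (We also return to Clarke's gradient and state what remains open.)

We write $\mathcal L$ for the class of locally Lipschitz real functions on the spaces $R^n$, $n\ge1$, and $\mathcal P$ for the subclass of piecewise affine functions with finitely many pieces. We put $(f\oplus g)(x,y)=f(x)+g(y)$ and $f-x^*=f-\langle x^*,\cdot\rangle$. The directional derivative is $f'(x;u)$, and $\chi$ is the Euler characteristic.

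**1. The definitions and the main results.**

DEFINITION 1. Let $\mathcal F$ be $\mathcal P$ or $\mathcal L$. A *calculus* on $\mathcal F$ assigns a set $\partial f(x)$ to each $f\in\mathcal F$ and each $x$ so that:

(C1) $\partial f(x)$ depends only on the germ of $f$ at $x$, and the graph of $\partial f$ is closed;

(C2) $\partial_af(x)\subset\partial f(x)\subset\partial_cf(x)$;

(C3) $\partial(f\oplus g)(x,y)=\partial f(x)\times\partial g(y)$;

(C4) the inclusion (0.1) holds for $\partial$ whenever $g$ and the components of $F$ belong to $\mathcal F$.

The approximate subdifferential is a calculus on $\mathcal L$; see [7] and, for (C3), [15, Proposition 10.5]. Every calculus on $\mathcal L$ restricts to one on $\mathcal P$.

For $f\in\mathcal P$ let
$$D(f,x)=\{u\mid f'(x;u)<0\}.$$
This cone has the homotopy type of a finite, possibly empty, complex (Lemma 3).

DEFINITION 2. Given a class $\mathcal N$ of homotopy types of finite complexes, we set
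$$\partial_{\mathcal N}f(z)=\limsup_{x\to z}\,\{x^*\mid D(f-x^*,x)\notin\mathcal N\},\qquad f\in\mathcal P.$$

Let $K(p,r)$, $1\le r<\infty$, be the $r$th Morava K-theory at the prime $p$. Let $K(p,\infty)$ be homology modulo $p$ and $K(0)$ rational homology. We call all of these *Morava K-theories*. Each is a generalized homology theory $E$ with compact supports, whose coefficients form a graded field and which has a Künneth isomorphism [14, §1.5]. A space is *$E$-acyclic* if its map to a point induces an isomorphism on $E_*$.

THEOREM 1. *The calculi on $\mathcal P$ are exactly the subdifferentials $\partial_{\mathcal N}$, where $\mathcal N$ is one of the following classes:*

(a) *all nonempty complexes, in which case $\partial_{\mathcal N}=\partial_a$;*

(b) *the complexes with $\chi-1\in q\mathbb Z$, where $q$ is zero or a prime;*

(c) *the $E$-acyclic complexes, where $E$ is a Morava K-theory.*

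*These calculi are pairwise distinct.*

THEOREM 2. *Each calculus of type* (c) *extends to a calculus on $\mathcal L$.*

The identity in (a) is the definition of $\partial_a$, since $D(f-x^*,x)$ is empty precisely when $x^*$ belongs to the Dini subdifferential $\partial^-f(x)$.

**2. Reduction to simplicial complexes.** Until the end of §5, $\partial$ is a fixed calculus on $\mathcal P$. By (C2) it assigns to an affine function its gradient. So (C4) gives $\partial(g\circ F)(x)\subset F'^*\partial g(F(x))$ for affine $F$. Taking the diagonal map and using (C3), we obtain $\partial(f+g)\subset\partial f+\partial g$. Consequently $\partial$ commutes with invertible affine changes of variables and with addition of affine functions.

A function or map will be called *conic* if it is continuous, piecewise linear and positively homogeneous. As $f(x+u)=f(x)+f'(x;u)$ for small $u$,

$$x^*\in\partial f(x)\iff 0\in\partial h(0),\quad\text{where } h=f'(x;\cdot)-x^*. \tag{2.1}$$

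We call a conic function $h$ *regular* if $0\notin\partial h(0)$. Regularity will be extended to other objects below. Two objects are *equivalent* if both are regular or neither is.

All our fans are finite and simplicial. Their *vertices* are chosen generators of the rays, and a fan is *complete* if it covers the space. Any finite family of conic functions is linear on the cones of some complete fan.

LEMMA 1. (a) *If $T(x,y)=(x,y+\Phi(x))$ with $\Phi$ conic, then every conic $h$ is equivalent to $h\circ T$.*

(b) *Two functions that are linear on the cones of a complete fan and have the same signs $(-,0,+)$ at its vertices are equivalent.*

PROOF. Call a conic map $F$ admissible if $0\notin\partial_c(y^*\circ F)(0)$ for all $y^*\ne0$. By (C2) and (C4), composition with an admissible map preserves regularity.

Every Clarke gradient of $(a^*,b^*)\circ T$ has second component $b^*$, and equals $(a^*,0)$ if $b^*=0$. So $T$ is admissible, and likewise $T^{-1}$. This proves (a).

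In (b) the two functions are $h$ and $h\circ G_1$, where $G_t$ is linear on the cones and multiplies each vertex $v$ by $d_v^t$, for suitable $d_v>0$. For small $|t|$ the Lipschitz constant of $G_t-\mathrm{id}$ is less than $1$, so $G_t$ is admissible. It remains to write $G_{\pm1}=(G_{\pm1/N})^N$. Q.E.D.

Let $A\subset R^n$ be a nonempty finite union of polyhedral convex cones and $f$ a conic function on $A$. Extend $f$ to a conic function on $R^n$ and choose a conic $\rho\ge0$ with zero set $A$. We call the pair $(A,f)$ *regular* if $f+\lambda\rho$ is regular for large $\lambda$.

This depends on none of the choices. Indeed, take a complete fan adapted to two extensions and two penalties. For large $\lambda$ both penalized functions have the sign of $f$ at the vertices in $A$ and are positive at the others, so Lemma 1(b) applies.

LEMMA 2. *Let $\varphi$ be a conic homeomorphism of $A\subset R^n$ onto $B\subset R^m$, and let $f=g\circ\varphi$. Then $(A,f)$ and $(B,g)$ are equivalent.*

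PROOF. We use Klee's device [12] of passing through the graph $\Gamma$ of $\varphi$. By (C3), applied to $(f+\lambda\rho)\oplus\lambda\|\cdot\|_1$, the pair $(A,f)$ is equivalent to $(A\times\{0\},f(x))$. If $\Phi$ is a conic extension of $\varphi$, the map $T$ of Lemma 1(a) carries $A\times\{0\}$ onto $\Gamma$. Hence $(A,f)$ is equivalent to $(\Gamma,f(x))$. Symmetrically, $(B,g)$ is equivalent to $(\Gamma,g(y))$, which is the same pair. Q.E.D.

A *signed complex* is a finite abstract simplicial complex with a sign $-$, $0$ or $+$ at each vertex. The empty face is always present, and $\{\varnothing\}$ represents the empty space. We write $*$ for the join, $\operatorname{lk}\sigma$ for the link, $L-v$ for the deletion of a vertex, and $\{v,w\}$ for two isolated vertices. A *zero face* is a face, possibly empty, whose vertices all have sign $0$. For such a face, $N_\sigma$ denotes the full subcomplex of $\operatorname{lk}\sigma$ on the negative vertices.

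A function linear on the cones of a fan determines a signed complex. Every signed complex $L$ arises in this way, and by Lemma 2 all its realizations are equivalent. We call $L$ *regular* if they are regular.

A *model* of $L$ is a function $h$, linear on the cones of a complete fan, whose signed complex contains $L$ as a full subcomplex and has only positive vertices outside $L$. A model is equivalent to $L$. To see this, let $\rho$ be linear on the cones, equal to $0$ at the vertices of $L$ and to $1$ at the others; then $h+\lambda\rho$ has the same signs as $h$.

To build a *standard model*, identify the vertices of $L$ with some, but not all, of the basis vectors of a space $R^n$. Start from the fan of orthants. As long as some face spanned by vertices of $L$ is not in $L$, make a stellar subdivision at that face. Then assign the values $-1,0,1$ at the vertices as required.

LEMMA 3. *Let $h$ be linear on the cones of a complete fan, and let $x$ lie in the relative interior of the cone of $\sigma$. Then $D(h,x)$ is homotopy equivalent to $N_\sigma$ if $\sigma$ is a zero face, and is contractible otherwise.*

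PROOF. For a vertex $v$ of $\sigma$ we have $h'(x;u+tv)=h'(x;u)+th(v)$. If some $h(v)\neq0$, then $D(h,x)$ is, in suitable coordinates, the strict epigraph of a continuous function.

Otherwise $h'(x;\cdot)$ descends to a function $h_\sigma$ on $R^n/\operatorname{span}\sigma$, which is linear on the cones of a complete fan with signed complex $\operatorname{lk}\sigma$. Shrinking to zero the coordinates at the nonnegative vertices retracts $\{h_\sigma<0\}$ onto the cone of $N_\sigma$ with its apex removed. Q.E.D.

PROPOSITION 1. *Signed complexes obey the following rules.*

(R1) *A stellar subdivision yields an equivalent complex, provided the new vertex receives the sign of some positive linear combination of the signs on the subdivided face.*

(R2) *Deleting positive vertices yields an equivalent complex.*

(R3) *$L*M$ is regular if and only if $L$ or $M$ is. A single negative vertex is regular, and $\{\varnothing\}$ is not.*

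(R4) *If $L$ is regular, so are the links of its zero faces, and so is every complex obtained by changing some of its zero signs.*

(R5) *Let $L'$ be a subcomplex of $L$ and $w$ a negative vertex. If the faces in $L\setminus L'$ split into pairs $s$, $s\cup\{w\}$, then $L$ and $L'$ are equivalent.*

(R6) *Let $a,b$ be nonadjacent negative vertices of $L$. Suppose that $L-b$ is regular when $a$ is given the sign $0$, and that $L-a$ is regular when $b$ is given the sign $0$. Then $L$ is regular.*

PROOF. (R1) holds because the two complexes have realizations with the same pair $(A,f)$, and (R2) because they have a common model. (R3) follows from (C3) and (C2): the separable sum of models is a model of the join, and $-t$ and $|t|$ are models of the last two complexes.

(R4) Let $h$ be a standard model of $L$. By (C1), $x^*\notin\partial h(x)$ for small $x$ and $x^*$. The vertices of $L$ are linearly independent, so the functions $h-x^*$ with small $x^*$ model all changes of zero signs. Next take a small $x$ in the relative interior of the cone of a nonempty zero face $\sigma$. Then $h'(x;\cdot)$ is regular, and in suitable coordinates it equals $0\oplus h_\sigma$. So $h_\sigma$ is regular, and it is a model of the link of $\sigma$ in $L$.

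(R5) Removing the pairs in order of decreasing dimension, we may assume there is only one. Subdivide $s$ by a vertex $u$. This gives the complex $L'\cup u*w*\dot s$, where $\dot s$ is the boundary of $s$. Denote it by $L^\epsilon$ when $u$ has the sign $\epsilon$. By (R1), $L$ is equivalent to some $L^\epsilon$, and by (R2), $L'$ is equivalent to $L^+$.

Now subdivide the edge $uw$ of $L^+$. Its ends have opposite signs, so the new vertex may be given any sign $\epsilon$. Deleting $u$ leaves a copy of $L^\epsilon$. Thus all three complexes $L^\epsilon$ are equivalent.

(R6) Let $h$ be a standard model of $L$. Obtain $h_1$ from $h$ by raising the value at $a$ from $-1$ to $2$, and $h_2$ by doing the same at $b$. No cone contains both $a$ and $b$, so $h=\min(h_1,h_2)$. By (C4) and (C2), with $\min$ as the outer function, it suffices to show that every convex combination of $h_1$ and $h_2$ is regular.

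The values of such a combination at $a$ and $b$ add up to $1$. If, say, the value at $b$ is positive, the combination is a model of $L-b$ with some sign at $a$. It is regular by (R4). Q.E.D.

**3. Uniqueness of the approximate subdifferential.** Let $S$ consist of two isolated negative vertices. For $|c|<1$ the function $-|t|-ct$ is a model of $S$. In view of (C2), $\partial(-|\cdot|)(0)$ is therefore $\{-1,1\}$ if $S$ is regular, and $[-1,1]$ if it is not.

THEOREM 3. *If $\partial(-|\cdot|)(0)\ne[-1,1]$, then $\partial=\partial_a$ on $\mathcal P$.*

PROOF. Since $\min(s,t)=(s+t)/2-|s-t|/2$, the subdifferential of $\min$ at the origin lies in $\{(1,0),(0,1)\}$. By (C4), a minimum of finitely many regular functions is regular.

Let $h$ be conic with $0\notin\partial_ah(0)$. Choose an adapted complete fan and let $L$ be the full subcomplex on the nonpositive vertices, so that $h$ is a model of $L$. Every maximal face $\sigma$ of $L$ has a negative vertex. Otherwise the relative interior of its cone would consist of local minimizers of $h$, and $0$ would belong to $\partial_ah(0)$.

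By (R3), each such simplex is regular. So if $\rho_\sigma$ is a penalty for its cone, $h+\lambda\rho_\sigma$ is regular for large $\lambda$. Hence $h+\lambda\min_\sigma\rho_\sigma$ is regular, which means that $L$, and with it $h$, is regular. Now apply (2.1) and (C2). Q.E.D.

**4. The gluing rule.** In this section and the next *we assume that $S$ is not regular*. By (R3), every $L$ is then equivalent to its suspension $S*L$.

THEOREM 4. *Let a signed complex $L$ be the union of subcomplexes $L_1$ and $L_2$. If $L_2$ and $L_1\cap L_2$ are regular, then $L$ and $L_1$ are equivalent.*

Two lemmas are needed. Newly introduced vertices are negative unless we say otherwise.

LEMMA 4. *If $M$ and $N$ are regular subcomplexes of $T$, then $v*T\cup a*M\cup b*N$ is regular.*

PROOF. Delete $b$ and give $a$ the sign $0$. By (R5), with apex $v$, the result is equivalent to $\{v,a\}*M$, which is regular by (R3). The same holds with $a$ and $b$ exchanged, so (R6) applies. Q.E.D.

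For a subcomplex $A\subset B$ let $B/A=B\cup u*A$, with $u$ a new vertex.

LEMMA 5. *If two of $A$, $B$, $B/A$ are regular, so is the third.*

PROOF. Let $A$ and $B$ be regular. In the suspension $\{v,w\}*(B/A)$ subdivide the edge $vu$ by $a$ and the edge $uw$ by $b$. We obtain an equivalent complex
$$Y=\{v,w\}*B\ \cup\ P*A,$$
where $P$ is the path with successive vertices $v,a,u,b,w$. Delete $b$ and give $a$ the sign $0$. What remains is
$$v*(B\cup a*A)\ \cup\ w*B\ \cup\ u*(a*A).$$
This is regular by Lemma 4, because $B$ and $a*A$ are regular. By symmetry and (R6), $Y$ is regular. Hence so is $B/A$.

For the other two cases put $C=B/A$ and $C'=C/B=u*A\cup v*B$. By (R5) with apex $v$, $C'$ is equivalent to $\{u,v\}*A$, and so to $A$. If $B$ and $C$ are regular, the first case shows that $C'$, and thus $A$, is regular.

If $A$ and $C$ are regular, then $C'$ is regular, and by the first case so is
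$$C'/C=\{v,w\}*B\cup w*u*A.$$
By (R5) with apex $w$, this is equivalent to $\{v,w\}*B$, and so to $B$. Q.E.D.

PROOF OF THEOREM 4. By Lemma 5, $L_2/(L_1\cap L_2)$ is regular. The complex $L/L_1=L_2\cup u*L_1$ is obtained from it by adding the pairs $s$, $s\cup\{u\}$ with $s\in L_1\setminus L_2$. So $L/L_1$ is regular by (R5), and Lemma 5 finishes the proof.

**5. The classification.** Let $\mathcal N$ be the class of complexes that are regular when all their vertices are negative. We use three known theorems. In the last two, $\mathcal T$ is a full triangulated subcategory of the homotopy category of finite spectra, closed under isomorphism.

(W) (Whitehead [20]; see also [16, Appendix B].) Homotopy equivalent simply connected finite simplicial complexes are joined by a finite chain of subdivisions, elementary collapses and their inverses.

(HS) (Hopkins and Smith [6], in the form given in [1, §9].) Suppose that $\mathcal T$ is proper, is closed under direct summands, and satisfies
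$$X\wedge Y\in\mathcal T\iff X\in\mathcal T\text{ or }Y\in\mathcal T. \tag{5.1}$$
Then $\mathcal T$ is the kernel of exactly one Morava K-theory. For each $p$ the kernels of $K(0),K(p,1),K(p,2),\dots,K(p,\infty)$ decrease strictly.

(T) (Thomason [18, Theorem 2.1].) If every finite spectrum is a direct summand of an object of $\mathcal T$, then $\mathcal T$ consists of all objects whose class lies in a certain subgroup of the Grothendieck group. Here that group is $\mathbb Z$, via the Euler characteristic.

PROPOSITION 2. *$\mathcal N$ is one of the classes* (b), (c) *of Theorem* 1.

PROOF. Membership in $\mathcal N$ is unaffected by subdivision, by elementary collapses (R5), and by suspension. Triple suspensions are simply connected. So by (W), membership depends only on the stable homotopy type, up to suspension.

Let $\mathcal T$ consist of the finite spectra isomorphic to shifts of suspension spectra of (pointed) members of $\mathcal N$. Up to shift and isomorphism, every map of finite spectra comes from an inclusion $A\subset B$ of connected complexes, and its cofibre comes from $B/A$. By Lemma 5, $\mathcal T$ is triangulated. Since $A*B\simeq\Sigma(A\wedge B)$, rule (R3) gives (5.1). The sphere spectrum $\mathbb S$ is not in $\mathcal T$, because $S$ is not regular.

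Suppose first that $\mathbb S\vee\Sigma\mathbb S\notin\mathcal T$, and let $X\vee Y\in\mathcal T$. The cofibre of the endomorphism $0\vee\mathrm{id}_Y$ is
$$X\vee\Sigma X=X\wedge(\mathbb S\vee\Sigma\mathbb S).$$
It lies in $\mathcal T$, so $X\in\mathcal T$ by (5.1). Thus (HS) applies, and $\mathcal N$ is of type (c).

Suppose now that $\mathbb S\vee\Sigma\mathbb S\in\mathcal T$. Then $X\vee\Sigma X\in\mathcal T$ for every $X$. By (T), $\mathcal T=\{X\mid\chi(X)\in q\mathbb Z\}$ for some $q\ge0$, and $q\neq1$. Applied to wedges of spheres, (5.1) shows that $q$ is zero or a prime. Thus $\mathcal N$ is of type (b). Q.E.D.

PROPOSITION 3. *A signed complex is regular if and only if $N_\sigma\in\mathcal N$ for every zero face $\sigma$. Consequently $\partial=\partial_{\mathcal N}$.*

PROOF. Necessity follows from (R4) and (R2): pass to the link, make its zero vertices positive, and delete all positive vertices.

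For sufficiency we may assume that $L$ has no positive vertices. We use induction on the number of zero faces. If $\varnothing$ is the only one, then $L=N_\varnothing$. Otherwise let $\sigma$ be a maximal zero face, so that $\operatorname{lk}\sigma=N_\sigma$. Let $L_1$ consist of the faces not containing $\sigma$, and let $L_2$ be the join of the simplex $\sigma$ with $N_\sigma$.

Both $L_2$ and $L_1\cap L_2=\dot\sigma*N_\sigma$ are regular by (R3). For every other zero face $\tau$, the complex $N_\tau$ is the same in $L_1$ as in $L$. So $L_1$ is regular by induction, and $L$ is regular by Theorem 4.

By (2.1) and Lemma 3, it follows that $x^*\in\partial f(z)$ if and only if every neighborhood of $z$ contains a point $x$ with $D(f-x^*,x)\notin\mathcal N$. As the graph of $\partial f$ is closed, $\partial f=\partial_{\mathcal N}f$. Q.E.D.

Together with Theorem 3, this shows that every calculus on $\mathcal P$ appears in Theorem 1.

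**6. Existence: Euler characteristics.** Let $q$ be zero or a prime. Put $e(f,x)=1-\chi(D(f,x))$, regarded as an element of the integral domain $\mathbb Z/q\mathbb Z$, and write $e(h)=e(h,0)$ for conic $h$. Let $x^*\in\partial f(z)$ mean that $e(f-x^*,\cdot)$ does not vanish identically on any neighborhood of $z$.

PROPOSITION 4. *This is a calculus on $\mathcal P$, and it equals $\partial_{\mathcal N}$ for the class* (b).

PROOF. (C1) Let $x^*\notin\partial f(z)$. By Lemma 3, this says that $\chi(N_\sigma)\equiv1$ for all zero faces of the complex of $f'(z;\cdot)-x^*$. A small change of $x^*$ can alter only zero signs, and we make these alterations one at a time.

When the sign of $v$ is altered, a remaining $N_\sigma$ changes only if $v$ becomes negative and $\sigma\cup\{v\}$ is a face. It then becomes $N_\sigma\cup v*N_{\sigma\cup\{v\}}$, whose Euler characteristic is
$$\chi(N_\sigma)+1-\chi(N_{\sigma\cup\{v\}})\equiv1.$$
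So $e(f-u^*,x)=0$ for all $(x,u^*)$ near $(z,x^*)$. The graph is therefore closed, and $\partial=\partial_{\mathcal N}$.

(C2) If $x^*\in\partial^-f(x)$, then $e(f-x^*,x)=1$. If $x^*\notin\partial_cf(z)$, then near $z$ the function $f-x^*$ decreases at a fixed rate in a fixed direction, and its descent cones are contractible.

(C3) The complex of $h\oplus h'$ is a join, and $1-\chi$ is multiplicative under joins. So $e(h\oplus h')=e(h)e(h')$, which gives (C3).

(C4) We use the Euler integral; the computation is of the kind familiar from inversion formulas for constructible functions [17]. Let $\chi_c$ be the additive Euler characteristic of semialgebraic sets, which can be computed fibre by fibre [4, Chapter 4]. It vanishes on closed half-spaces and equals $(-1)^n\chi$ on open subsets of $R^n$. Thus $\chi_c\{h\ge0\}=(-1)^ne(h)$ for conic $h$ on $R^n$.

For conic $g$ and $F\colon R^n\to R^m$, consider the set
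$$\{(x,v,y^*)\mid g(v)+\langle y^*,F(x)-v\rangle-\langle x^*,x\rangle\ge0\}.$$
Its fibre over $(x,v)$ is a closed half-space unless $v=F(x)$, when it is $R^m$ or empty. Its fibre over $y^*$ is the set where $(y^*\circ F-x^*)\oplus(g-y^*)\geq0$. Computing $\chi_c$ in both ways gives
$$e(g\circ F-x^*)=\int e(g-y^*)\,e(y^*\circ F-x^*)\,d\chi_c(y^*). \tag{6.1}$$

Now let $g,F$ be piecewise affine and $x^*\in\partial(g\circ F)(z)$. There is a vector $u$, possibly zero, such that $e(g\circ F-x^*,x_t)\ne0$ for $x_t=z+tu$ and all small $t>0$. The directional derivatives of $F$ at $x_t$ and of $g$ at $F(x_t)$ do not depend on such $t$. By (6.1), there is a single $y^*$ for which both $e(g-y^*,F(x_t))$ and $e(y^*\circ F-x^*,x_t)$ are nonzero. Hence $y^*\in\partial g(F(z))$ and $x^*\in\partial(y^*\circ F)(z)$. Q.E.D.

**7. Existence: Morava K-theories.** Fix a Morava K-theory $E$. A pair $(V,W)$ of open sets, $W\subset V$, is *acyclic* if $E_*(V,W)=0$. We use two standard facts freely. First, $E_*(V,W)$ does not change when both sets are intersected with an open set containing $V\setminus W$ (excision). Second, if an open subset of $R^k\times R^m$ has convex fibres over $R^k$, its projection onto its image is a homotopy equivalence.

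The next definition adapts the test for microsupports by lenses due to Guillermou and Viterbo [5].

DEFINITION 3. An *$\varepsilon$-lens* in an open set $U\subset R^n$ is a pair $h_0\le h_1$ of $\varepsilon$-Lipschitz functions on $R^n$ that agree outside a compact subset of $U$. A function $f\in\mathcal L$ is *$\varepsilon$-regular on $U$* if
$$(\{x\in U\mid f<h_1\},\ \{x\in U\mid f<h_0\})$$
is acyclic for every such lens. We let $x^*\notin\partial_Ef(z)$ mean that $f-x^*$ is $\varepsilon$-regular on a neighborhood of $z$ for some $\varepsilon>0$.

LEMMA 6. *Let $W\subset V$ be open in $R^k\times R^m$. For nonempty compact $Q\subset R^m$ put $V^Q=\{x\mid\{x\}\times Q\subset V\}$. If for some $\delta>0$ the pair $(V^Q,W^Q)$ is acyclic whenever $\operatorname{diam}Q<\delta$, then $(V,W)$ is acyclic.*

PROOF. As $O$ runs over the open balls of diameter less than $\delta/2$, the open sets $V^{\bar O}\times O$ cover $V$ and the sets $W^{\bar O}\times O$ cover $W$. A finite intersection of the corresponding pairs is either empty or the product of a convex set with some $(V^Q,W^Q)$, $\operatorname{diam}Q<\delta$. By the Mayer–Vietoris sequence and induction, finite unions of the pairs are acyclic. The lemma follows because $E$ has compact supports. Q.E.D.

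LEMMA 7. (a) *If $f$ is $\varepsilon$-regular on $U$, it is so on every open subset. If, in addition, $k$ is $\varepsilon/2$-Lipschitz on $U$, then $f+k$ is $\varepsilon/2$-regular on $U$.*

(b) *If $U$ is convex and $f$ decreases on $U$ at rate at least $2\varepsilon$ along a fixed unit vector, then $f$ is $\varepsilon$-regular on $U$.*

(c) *A function that attains its minimum over $U$ is not $\varepsilon$-regular on $U$.*

(d) *If $f$ is $\varepsilon$-regular on $U$, then $f\oplus g$ is $\varepsilon$-regular on $U\times R^m$.*

PROOF. (a) Use excision, and extend $k$ to $R^n$ with the same Lipschitz constant.

(b) Both sets of the pair meet the lines of the given direction in intervals. They also meet the same lines: moving forward from a point of the larger set, we stay in it and reach a point of $U$ where $h_0=h_1$. So the inclusion is a homotopy equivalence.

(c) If $z$ is a minimizer, take $h_0=f(z)$ and $h_1=h_0+\max(0,\eta-\varepsilon\|\cdot-z\|)$ with $\eta>0$ small. The smaller set is empty and the larger is not.

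(d) If $(H_0,H_1)$ is an $\varepsilon$-lens in $U\times R^m$, then the functions $\min_{y\in Q}(H_i(\cdot,y)-g(y))$ form an $\varepsilon$-lens in $U$. Apply Lemma 6. Q.E.D.

LEMMA 8. *Let $U,U'$ be bounded. If $f\oplus g$ is $2\varepsilon$-regular on $U\times U'$, then $f$ is $\varepsilon$-regular on $U$ or $g$ is $\varepsilon$-regular on $U'$.*

PROOF. Suppose that $\varepsilon$-lenses $(h_0,h_1)$ for $f$ and $(k_0,k_1)$ for $g$ both give nonacyclic pairs. Put
$$X=U\times(-\infty,1),\qquad X_-=U\times(-\infty,0),$$
$$\varphi(x,s)=f(x)-(1-s)h_0(x)-sh_1(x),\qquad X^t=X_-\cup\{\varphi<t\}.$$
By excision and projection, $E_*(X^0,X_-)\cong E_*(\{f<h_1\},\{f<h_0\})\ne0$. Also $X^t=X_-$ for sufficiently negative $t$. Define $Y,Y_-,\psi(y,s'),Y^t$ from $g$ in the same way, and put
$$Z_-=X_-\times Y\cup X\times Y_-,\qquad Z^t=Z_-\cup\{\varphi\oplus\psi<t\}.$$

We claim that *$(Z^t,Z_-)$ is acyclic for every $t$.* For $i,j\in\{0,1\}$ the set $G_{ij}=\{\varphi\oplus\psi<t,\ s<i,\ s'<j\}$ projects with convex fibres onto
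$$S_{ij}=\{f\oplus g<h_i\oplus k_j+t\}\subset U\times U'.$$
The pairs $(S_{01}\cap S_{10},S_{00})$ and $(S_{11},S_{01}\cup S_{10})$ come from $2\varepsilon$-lenses in $U\times U'$: in each case the two functions differ by $\min\{(h_1-h_0)(x),(k_1-k_0)(y)\}$. So both pairs are acyclic.

It follows by excision that $E_*(S_{01},S_{00})\to E_*(S_{11},S_{10})$ is an isomorphism. The same then holds for the sets $G_{ij}$. Since $G_{01}\cap G_{10}=G_{00}$, the pair $(G_{11},G_{01}\cup G_{10})$ is acyclic, and one more excision proves the claim.

Take a nonzero homogeneous class $\alpha\in E_*(X^0,X_-)$. Let $a$ be the infimum of the $t\le0$ for which $\alpha$ lifts to $E_*(X^t,X_-)$. It is finite, and it is negative because $E$ has compact supports. Define $b$ likewise for $Y$, and choose $\delta>0$ with $3\delta<\min(-a,-b)$.

A lift of $\alpha$ to $E_*(X^{a+\delta},X_-)$ has nonzero image in $E_*(X^{a+3\delta},X^{a-\delta})$, since otherwise $\alpha$ would lift to the level $a-\delta$. So the inclusion
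$$P=(X^{a+\delta},X^{a-3\delta})\subset P'=(X^{a+3\delta},X^{a-\delta})$$
is nonzero on $E_*$. So is the analogous inclusion $Q\subset Q'$ for $Y$. By the Künneth formula, $E_*(P\times Q)\to E_*(P'\times Q')$ is nonzero.

On the other hand, with $N=X^{a-\delta}\times Y\cup X\times Y^{b-\delta}$ we have inclusions of pairs
$$P\times Q\subset(Z^{a+b+2\delta},Z^{a+b-2\delta})\subset(X^{a+3\delta}\times Y^{b+3\delta}\cup N,\ N).$$
The last pair has the homology of $P'\times Q'$ by excision, and the middle one is acyclic by the claim. This is a contradiction. Q.E.D.

LEMMA 9. *$\partial_E$ satisfies* (C4) *on $\mathcal L$.*

PROOF. Let $w=F(z)$, and suppose that $x^*\notin\partial_E(y^*\circ F)(z)$ for all $y^*\in\partial_Eg(w)$. As in §6, put
$$\Phi_{y^*}(x,v)=g(v)+\langle y^*,F(x)-v\rangle-\langle x^*,x\rangle .$$
This is $(y^*\circ F-x^*)\oplus(g-y^*)$. By Lemma 7(d), each $\Phi_{y^*}$ is therefore $\varepsilon$-regular near $(z,w)$ for some $\varepsilon$.

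We can choose $\varepsilon$ and a bounded neighborhood $U\times V$ independently of $y^*$. If $\|y^*\|$ exceeds a local Lipschitz constant of $g$ by at least $1$, use Lemma 7(b) in the direction $(0,y^*)$. For the remaining $y^*$ use compactness and Lemma 7(a). Shrinking $U$, we find a Lipschitz function $\theta\colon R^m\to[0,1]$ with compact support in $V$ that equals $1$ on $F(U)$.

Let $(h_0,h_1)$ be a $\delta$-lens in $U$. Then $h_1-h_0\le2\delta\operatorname{diam}U$. So if $\delta$ is small enough, independently of the lens, the functions
$$H_0(x,v)=h_0(x),\qquad H_1(x,v)=h_0(x)+\theta(v)(h_1-h_0)(x)$$
form an $\varepsilon/2$-lens in $U\times V$. Let
$$T_i=\{(x,v,y^*)\in U\times V\times R^m\mid\Phi_{y^*}(x,v)<H_i(x,v)\}.$$
For compact $Q\ni y_0^*$ we have $T_i^Q=\{\Phi_{y_0^*}<H_i-\kappa\}$, where $\kappa=\max_{y^*\in Q}(\Phi_{y^*}-\Phi_{y_0^*})$. The function $\kappa$ is $\varepsilon/2$-Lipschitz on $U\times V$ when $\operatorname{diam}Q$ is small. By Lemma 6, $(T_1,T_0)$ is acyclic.

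Put $A_i=\{x\in U\mid g\circ F-x^*<h_i\}$. The fibre of $T_i$ over $(x,v)$ is an open half-space if $v\ne F(x)$. If $v=F(x)$, it is $R^m$ for $x\in A_i$ and empty otherwise. So projection identifies $T_i$, up to homotopy, with
$$(U\times V)\setminus\{(x,F(x))\mid x\notin A_i\}.$$
After the substitution $u=v-F(x)$ and excision, the pair of these sets becomes $(A_1,A_0)\times(R^m,R^m\setminus\{0\})$. Hence $(A_1,A_0)$ is acyclic, and $x^*\notin\partial_E(g\circ F)(z)$. Q.E.D.

PROOF OF THEOREM 2. Lemma 7(a) gives (C1), and Lemma 7(b) gives $\partial_E\subset\partial_c$. If $x^*\in\partial^-f(z)$, then $f-x^*+\eta\|\cdot-z\|$ has a local minimum at $z$ for every $\eta>0$ [7, Lemma 1]. So $x^*\in\partial_Ef(z)$ by Lemma 7(a), (c), and (C2) follows by closedness. Lemmas 7(d) and 8 give (C3), and Lemma 9 gives (C4).

It remains to identify $\partial_E$ on $\mathcal P$. Let $h$ be a standard model of a complex $L$ whose vertices are all negative, and let $A$ be the cone of $L$. The values of $h$ at the vertices are $\pm1$. Write $x=x_++x_-$, separating the positive and the negative vertices of the cone containing $x$. Let $k$ be $\varepsilon$-Lipschitz, where $\varepsilon\|v\|\le1/2$ for all vertices $v$.

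Shrinking $x_+$ to zero does not increase $h-k$, so it retracts $\{h<k\}$ onto its intersection with $A$. Along each ray of $A$, the function $h-k$ decreases strictly to $-\infty$. So the intersection is all of $A$ if $k(0)>0$. Otherwise it lies in $A\setminus\{0\}$, and the inclusion is a homotopy equivalence.

The pair given by an $\varepsilon$-lens $(k_0,k_1)$ is therefore acyclic unless $k_0(0)\le0<k_1(0)$. In that case, which occurs in every neighborhood of $0$, it has the homology of $(A,A\setminus\{0\})$. Thus $0\notin\partial_Eh(0)$ if and only if $L$ is $E$-acyclic. In particular $S$ is not regular, and Proposition 3 shows that $\partial_E=\partial_{\mathcal N}$ on $\mathcal P$ for the class (c). Q.E.D.

PROOF OF THEOREM 1. Only distinctness is left. If $h$ is a model of a complex $L$ with all vertices negative, Lemma 3 shows that $0\in\partial_{\mathcal N}h(0)$ exactly when $L\notin\mathcal N$. So $\partial_{\mathcal N}$ determines $\mathcal N$.

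Finite sets of points distinguish the classes (a) and (b) from one another. Each of these classes contains the disjoint union of a point and a circle, which lies in no class (c). The classes (c) are distinct by (HS). Q.E.D.

**8. Maximality and symmetry properties.** Write $\partial_{\chi,q}$ for the calculi of type (b). Ioffe's minimality theorem [7, Theorem 9] has no counterpart at the upper end.

COROLLARY 1.1. *On $\mathcal P$ we have, for all primes $p$ and $q$,*
$$\partial_a\subsetneq\partial_{\chi,q}\subsetneq\partial_{\chi,0}\subsetneq\partial_{K(0)}\subsetneq\partial_{K(p,1)}\subsetneq\partial_{K(p,2)}\subsetneq\dots\subsetneq\partial_{K(p,\infty)}.$$
*There is no largest calculus on $\mathcal P$. The maximal ones are the $\partial_{K(p,\infty)}$, one for each prime.*

PROOF. The corresponding classes decrease strictly. A mod $p$ Moore space is acyclic modulo every prime except $p$, so the last terms of the chains are pairwise incomparable. Q.E.D.

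Some of these differences are visible in the plane. Let $h$ have alternating signs on a complete fan with $2k$ rays, $k\geq2$, so that its graph is a saddle with $k$ valleys. Then $0\in\partial_Eh(0)$ for every $E$, whereas $0\notin\partial_{\chi,q}h(0)$ exactly when $q$ divides $k-1$.

COROLLARY 1.2. *Every calculus on $\mathcal P$ other than $\partial_a$ satisfies $\partial(-f)=-\partial f$.*

PROOF. Let $h$ be regular and $\sigma$ a zero face of an adapted complete fan. The link of $\sigma$ is a sphere. By (R4) and (R2), its full subcomplex on the nonpositive vertices belongs to $\mathcal N$. The complement of this subcomplex retracts onto the full subcomplex on the positive vertices, which is the complex $N_\sigma$ of $-h$.

By Alexander and Spanier–Whitehead duality, the classes (b) and (c) are preserved under taking complements in a sphere. So $-h$ is regular by Proposition 3. Q.E.D.

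The rules also settle the doubt expressed after Corollary 5.5 of [7]. We claim no priority for this particular fact.

COROLLARY 1.3. *Clarke's generalized gradient violates* (0.1) *for some piecewise affine $g$ and $F$.*

PROOF. It satisfies (C1)–(C3), so it is enough to show that it is not a calculus on $\mathcal P$. Consider a variant of a familiar example of Warga,
$$f(s,t)=\big||t|+s\big|+s/2,\qquad x^*=(0,3/4).$$
Then $x^*\in\partial_cf(0)=[-1/2,3/2]\times[-1,1]$. The function $f-x^*$ is linear on the cones of the fan with vertices $(1,0)$, $(-1,1)$, $(-1,0)$, $(-1,-1)$, where it takes the values $3/2$, $-5/4$, $1/2$, $1/4$. It is thus a model of a single negative vertex, so $x^*\notin\partial f(0)$ for every calculus. Q.E.D.

Theorem 1 says what any calculus on $\mathcal L$ does to piecewise affine functions, but it does not classify the calculi on $\mathcal L$ themselves. We leave two questions in that direction open.

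*Problem* 1. *Do the Euler calculi $\partial_{\chi,q}$ extend to calculi on $\mathcal L$?*

*Problem* 2. *If two calculi on $\mathcal L$ agree on $\mathcal P$, must they agree on all semialgebraic locally Lipschitz functions?*
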